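\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\BB}[2]{\mathbb{B}(#1;#2)}
\newcommand{\tp}{\tilde{\varphi}}
\newcommand{\FF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}
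\title{The exact role of concavity in the\\ Kurdyka-\L ojasiewicz property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Convergence theorems based on the Kurdyka-\L ojasiewicz (KL) property usually require a concave desingularizing function, although Kurdyka's inequality does not. We determine when concavity is needed. For three standard classes of descent sequences, we characterize the lower bounds on the slope, in terms of the function value, that force convergence. The three answers are different. For line-search methods the condition is finiteness of the exact modulus of Wang and Wang, and this modulus gives the worst-case length exactly. For the abstract scheme of Attouch, Bolte and Svaiter, concavity cannot be dropped, but an explicit weaker condition replaces it. For PALM with arbitrary lower semicontinuous blocks, concavity can be dropped altogether, and the usual length bound survives. Inertial methods do not need it either. Planar examples show that gradient descent with Wolfe steps can diverge on a $C^\infty$ KL function, and that the abstract scheme can diverge on KL functions in every class $C^{1,\omega}$ larger than $C^{1,1}$.
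\end{abstract}

\section{Introduction}

The KL property is the standard tool for proving that the iterates of a nonconvex optimization method converge. It originates with \L ojasiewicz~\cite{Loj} and Kurdyka~\cite{Kur}, and its nonsmooth form is due to Bolte et al.~\cite{BDLS,BDLM}. These inequalities ask only for an increasing change of values that makes the function sharp, which is enough for gradient flows. To treat algorithms, one also asks that this change of values be concave. This is the hypothesis of Attouch et al.~\cite{ABRS,ABS} and of the PALM theorem of Bolte, Sabach and Teboulle~\cite{BST}, and it remains part of the definition in current work; see, e.g., \cite{DDK,Tao,Yang}.

Wang and Wang~\cite{WW} kept the two notions apart. They identified the smallest concave desingularizing function, called the exact modulus, and derived from it the best bound on the length of PALM that the usual analysis can give. This optimizes within the concave class, and leaves open whether that class is imposed by the algorithms or only by the proofs. We therefore ask:
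\begin{equation}\label{question}
\emph{Which descent methods need concavity, and what do the others need instead?}
\end{equation}

We work in Euclidean space $\Rn$, write $\BB{x}{r}$ for the open ball, and set $\overline{\R}=(-\infty,\infty]$, $\R_+=[0,\infty)$ and $\Omega_\varepsilon=\{x:\dist(x,\Omega)<\varepsilon\}$. Brackets such as $[s<f\leq r]$ denote the set of points at which the enclosed relation holds. Our conventions are $1/0=\infty$ and $\dist(x,\emptyset)=\infty$, and the supremum of an empty set of nonnegative numbers is $0$. The class $\mathcal K_\eta$ consists of the continuous $\varphi:[0,\eta)\to\R_+$ that vanish at $0$ and are $C^1$ on $(0,\eta)$ with $\varphi'>0$. We use the terminology of~\cite{WW}, in which ``KL'' does \emph{not} include concavity.

\begin{defn}
Let $f:\Rn\to\overline\R$ be proper and lower semicontinuous (lsc), with limiting subdifferential $\partial f$. A function $\varphi\in\mathcal K_\eta$ \emph{desingularizes} $f$ on a set $U$ at the level $\mu$ if
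\[
\varphi'\big(f(x)-\mu\big)\dist\big(0,\partial f(x)\big)\geq1\qquad\text{for all }x\in U\cap[0<f-\mu<\eta].
\]
If such a $\varphi$ exists for a neighborhood $U$ of $\bar x\in\dom\partial f$ and $\mu=f(\bar x)$, then $f$ has the \emph{KL property} at $\bar x$. If $\varphi$ can be chosen concave, then $f$ has the \emph{concave KL property} at $\bar x$. A \emph{KL function} has the KL property at all points of $\dom\partial f$.
\end{defn}

Definable functions have both properties~\cite{BDLS,ABRS}, and the two agree for convex functions~\cite[Theorem 29]{BDLM}. In general they differ: the KL property is invariant under increasing changes of values with positive continuous derivative above the critical level, and the concave KL property is not. The closest earlier result on~\eqref{question} that we know is in \cite[Section 3.4]{BDLM}, where the exact proximal point method for semiconvex functions is analyzed without concavity. That argument uses the fact that a proximal step is a projection onto a sublevel set, which fails for splitting, block and inertial methods.

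To make~\eqref{question} precise, suppose that all we know about $f$ is a bound $\dist(0,\partial f(x))\geq\theta(f(x))$ for small positive values of $f$, with $\theta$ continuous and positive. Our contributions are as follows.
\begin{itemize}
\item Theorem~\ref{thm:main} answers~\eqref{question}. In each class below, such a bound forces convergence of all bounded sequences with $0<f(x_k)\to0$ \emph{if and only if} the corresponding integral is finite for some $t>0$:
\begin{align*}
&\text{line-search (strong descent) sequences:}&&\int_0^t\sup_{s\leq r<t}\frac1{\theta(r)}\,ds,\\
&\text{Attouch-Bolte-Svaiter sequences:}&&\int_0^t\sup_{s\leq r<t}\frac1{\sqrt{\theta(r)^2+r-s}}\,ds,\\
&\text{PALM sequences:}&&\int_0^t\frac{ds}{\theta(s)}.
\end{align*}
The first condition is the concave KL property, the third is the KL property, and the second lies strictly between them. The theorem also allows $\theta$ to vanish, so critical values may accumulate.
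\item Theorem~\ref{thm:palm} removes concavity from the PALM theorems of~\cite{BST,WW}, with no convexity or regularity assumption on the nonsmooth blocks. Theorem~\ref{thm:energy} does so for methods that decrease only an auxiliary energy, on which no KL assumption is made.
\item Theorem~\ref{thm:exact} shows that the exact modulus, divided by the Armijo constant, \emph{equals} the worst-case length of line-search sequences.
\item Examples~\ref{ex:wolfe} and~\ref{ex:omega} give smooth planar KL functions on which the convergence theorems for the first two classes fail.
\end{itemize}
The first two conditions also have a meaning for a single function, without reference to algorithms. The second says that the KL property survives the addition of a square. The first says that it survives separable sums, uniformly in the number of terms. See Propositions~\ref{prop:square} and~\ref{prop:powers}.

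Section~\ref{sec:prelim} collects background. Section~\ref{sec:moduli} embeds the exact modulus in a one-parameter scale. Section~\ref{sec:prox} treats PALM and inertial methods. The necessary and sufficient conditions and the examples are in Section~\ref{sec:nec}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Elements of variational analysis}

We refer to~\cite{RW} for Fr\'echet and limiting subgradients. For $c>0$, let
\[
\prox_c^f(w)=\operatorname*{argmin}_y\Big\{f(y)+\frac c2\norm{y-w}^2\Big\}.
\]

\begin{fact}\label{fact:calc}\emph{\cite[10.1, 10.5, 10.10]{RW}}
Let $f,f_1,\dots,f_N$ be proper and lsc.

(i) If $y\in\dom f$ is a local minimizer of $f+\beta\norm{\cdot-y}$, then $\dist(0,\partial f(y))\leq\beta$.

(ii) The limiting subdifferential of $\sum_if_i(x_i)$ is $\prod_i\partial f_i(x_i)$.
\end{fact}

We will need proximal subgradients with a prescribed constant.

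\begin{defn}
Let $\rho\geq0$ and $x\in\dom f$. We write $v\in\partial_\rho f(x)$ if
\[
f(y)\geq f(x)+\ip{v}{y-x}-\frac\rho2\norm{y-x}^2\qquad\text{for all }y\in\BB x1.
\]
\end{defn}

Such vectors are Fr\'echet subgradients. If $\nabla F$ is $M$-Lipschitz on $\BB x1$, then $\nabla F(x)\in\partial_MF(x)$. Expanding a square shows that, for any proper $f$,
\begin{equation}\label{eq:proxsub}
x\in\prox^f_c(w)\quad\Longrightarrow\quad c(w-x)\in\partial_cf(x).
\end{equation}

The next lemma is a local form of \cite[Corollary 4]{BDLM}, which rests on the work of Az\'e and Corvellec~\cite{AC}. We include the short proof.

\begin{lemma}\label{lem:sublevel}
Let $f$ be proper and lsc, and let $s<r=f(x)<\infty$. Let $\varphi$ be continuous on $[s,r]$ and $C^1$ on $(s,r]$ with $\varphi'>0$. Suppose that $\delta>\varphi(r)-\varphi(s)$ and that $\varphi'(f(y))\dist(0,\partial f(y))\geq1$ on $\BB x\delta\cap[s<f\leq r]$. Then
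\[
\dist\big(x,[f\leq s]\big)\leq\varphi(r)-\varphi(s).
\]
\end{lemma}
\begin{proof}
Take $\lambda<1$ with $\lambda\delta>\varphi(r)-\varphi(s)$. The lsc coercive function $\varphi(\max\{f,s\})+\lambda\norm{\cdot-x}$ has a minimizer $y$ on the closed set $[f\leq r]$. Comparison with $x$ gives $\lambda\norm{y-x}\leq\varphi(r)-\varphi(s)$, so $y\in\BB x\delta$.

Suppose that $f(y)>s$. If $z\to y$ with $f(z)<f(y)$, then $f(z)\to f(y)$ by lower semicontinuity, and eventually $\varphi(f(y))-\varphi(f(z))\leq\lambda\norm{z-y}$. Thus $y$ is a local minimizer of $f+\beta\norm{\cdot-y}$ for every $\beta>\lambda/\varphi'(f(y))$. By Fact~\ref{fact:calc}(i) this contradicts the hypothesis. Hence $f(y)\leq s$, and we let $\lambda\to1$.
\end{proof}

\begin{fact}\label{fact:unif}\emph{\cite[Lemma 6]{BST}}
Suppose that $f=\mu$ on a nonempty compact set $\Omega\subseteq\dom\partial f$ and that $f$ has the KL property at each point of $\Omega$. Then, for some $\varepsilon>0$, a single function desingularizes $f$ on $\Omega_\varepsilon$ at the level $\mu$.
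\end{fact}

This is stated in~\cite{BST} for concave functions. Its proof adds the desingularizing functions of a finite cover and does not use concavity.

\subsection{Three classes of descent sequences}

\begin{defn}
Let $(x_k)_{k\geq0}$ be a sequence in $\dom f$ and set $d_k=\norm{x_{k+1}-x_k}$. Its \emph{length} is $\sum_kd_k$.

(i) It is a \emph{strong descent sequence} with constant $\sigma>0$ if, for all $k$, $x_k\in\dom\partial f$ and
\[
f(x_k)-f(x_{k+1})\geq\sigma\dist\big(0,\partial f(x_k)\big)\,d_k.
\]

(ii) It is an \emph{ABS sequence} with constants $a,b>0$ if, for all $k$,
\[
f(x_k)-f(x_{k+1})\geq a\,d_k^2,\qquad\dist\big(0,\partial f(x_{k+1})\big)\leq b\,d_k.
\]
\end{defn}

Condition (i) is the primary descent condition of Absil, Mahony and Andrews~\cite{AMA}. For a gradient step $x_{k+1}=x_k-\alpha_k\nabla f(x_k)$ with $\alpha_k>0$, it is the Armijo inequality. The inequalities in (ii) are conditions H1 and H2 of Attouch, Bolte and Svaiter~\cite{ABS}. Their remaining condition H3 holds whenever $f$ is continuous and the sequence is bounded.

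The third class is generated by PALM~\cite{BST}. Let $\Psi(x,y)=f_1(x)+f_2(y)+F(x,y)$, where $f_1,f_2$ are proper and lsc and $F$ is $C^1$. Given $\gamma_1,\gamma_2>1$, the iterates $z_k=(x_k,y_k)$ satisfy
\begin{align*}
x_{k+1}&\in\prox^{f_1}_{c_k}\Big(x_k-\frac1{c_k}\nabla_xF(x_k,y_k)\Big),&c_k&=\gamma_1L_1(y_k),\\
y_{k+1}&\in\prox^{f_2}_{c_k'}\Big(y_k-\frac1{c_k'}\nabla_yF(x_{k+1},y_k)\Big),&c_k'&=\gamma_2L_2(x_{k+1}).
\end{align*}
We call $(z_k)$ a \emph{PALM sequence} for $\Psi$ when the standing assumptions of~\cite{BST} hold:
\begin{itemize}
\item[(A1)] $\Psi$, $f_1$ and $f_2$ are bounded below.
\item[(A2)] $\nabla_xF(\cdot,y)$ is $L_1(y)$-Lipschitz and $\nabla_yF(x,\cdot)$ is $L_2(x)$-Lipschitz.
\item[(A3)] Along the iterates, $0<\lambda_i^-\leq L_i\leq\lambda_i^+<\infty$ for $i=1,2$.
\item[(A4)] $\nabla F$ is Lipschitz on bounded sets.
\end{itemize}

\begin{fact}\label{fact:palm}\emph{\cite[Lemmas 3 and 5]{BST}}
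Let $(z_k)$ be a bounded PALM sequence and set $a=\frac12\min_i(\gamma_i-1)\lambda_i^-$. Then $\Psi(z_k)-\Psi(z_{k+1})\geq a\norm{z_{k+1}-z_k}^2$. Every cluster point $z^*$ satisfies $0\in\partial\Psi(z^*)$ and $\Psi(z^*)=\lim_k\Psi(z_k)$.
\end{fact}

\section{A scale of exact moduli}\label{sec:moduli}
\subsection{Definition and basic properties}

A KL inequality involves only pairs consisting of a value and a slope. It is convenient to work with arbitrary sets of such pairs.

\begin{defn}
Let $0<\eta<\infty$. A \emph{diagram} is a set $P\subseteq(0,\eta)\times\R_+$. For $\rho\geq0$ and $s\in(0,\eta)$, put
\begin{align*}
h_\rho(s)&=\sup\big\{(g^2+2\rho(r-s))^{-1/2}:(r,g)\in P,\ r\geq s\big\},\\
\hat h_\rho(s)&=\sup\big\{(g^2+2\rho|r-s|)^{-1/2}:(r,g)\in P\big\}.
\end{align*}
The \emph{$\rho$-modulus} of $P$ is $\tp_\rho(t)=\int_0^th_\rho(s)\,ds\in[0,\infty]$, for $0\leq t\leq\eta$. The $\rho$-modulus of a function $f$ with respect to $U$, $\mu$ and $\eta$ is that of the diagram
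\[
\big\{(f(x)-\mu,\norm v):x\in U\cap[0<f-\mu<\eta],\ v\in\partial f(x)\big\}.
\]
\end{defn}

\begin{remark}\label{rem:rho}
(i) The function $\tp_0$ is the exact modulus of~\cite{WW}.

(ii) If $0<\rho\leq\rho'$, then $h_{\rho'}\leq h_\rho\leq\sqrt{\rho'/\rho}\,h_{\rho'}$. Hence finiteness of $\tp_\rho$ does not depend on $\rho>0$.

(iii) Suppose that $\varphi$ desingularizes $f$ and that $\varphi'(s)^{-2}+2\rho s$ is nondecreasing. Then $\varphi'\geq h_\rho$. For smooth $\varphi$ the monotonicity means $(\varphi^{-1})''\geq-\rho$. Thus passing from $\tp_0$ to $\tp_\rho$ replaces convexity of $\varphi^{-1}$ by semiconvexity. The use of $\varphi^{-1}$ as a one-dimensional model of $f$ appears in~\cite{BBJ,BNPS}.
\end{remark}

For $g,\Delta\geq0$ define
\[
\ell_\rho(g,\Delta)=\int_0^\Delta\frac{d\tau}{\sqrt{g^2+2\rho\tau}},
\]
which equals $2\Delta/(g+\sqrt{g^2+2\rho\Delta})$ when $\Delta>0$. It is nonincreasing in $g$ and nondecreasing in $\Delta$. For $e\geq0$,
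\begin{equation}\label{eq:root}
\ell_\rho(g,\Delta)\leq e\quad\Longleftrightarrow\quad\Delta\leq ge+\frac\rho2e^2.
\end{equation}
By the definition of $h_\rho$,
\begin{equation}\label{eq:piece}
\ell_\rho(g,r-s)\leq\int_s^rh_\rho\qquad\text{for }(r,g)\in P,\ 0\leq s\leq r.
\end{equation}
Our first lemma shows that these inequalities account for the whole modulus.

\begin{lemma}\label{lem:chain}
For every diagram $P$ and every $\rho\geq0$,
\[
\tp_\rho(\eta)=\sup\sum_{i=1}^N\ell_\rho(g_i,r_i-r_{i+1}),
\]
where the supremum is over finite families $(r_i,g_i)\in P$ with $r_1>\dots>r_N$, and $r_{N+1}=0$.
\end{lemma}
\begin{proof}
One inequality follows from~\eqref{eq:piece}. For the other, write $h_\rho(s)=(m(s)-2\rho s)^{-1/2}$, where
\[
m(s)=\inf\{g^2+2\rho r:(r,g)\in P,\ r\geq s\}\in[0,\infty]
\]
is nondecreasing. If $P$ is finite, then $m$ is a left-continuous step function. Let $r_1>\dots>r_N$ be its jump points. Then $m=\infty$ above $r_1$, and on $(r_{i+1},r_i]$ we have $m=g_i^2+2\rho r_i$ for some $(r_i,g_i)\in P$. This family gives equality.

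In general, choose increasing finite sets $P_j\subseteq P$ whose functions $m_j$ decrease to $m$ at every rational point. The nondecreasing functions $\lim_jm_j$ and $m$ then agree outside a countable set. Monotone convergence completes the proof.
\end{proof}

The function $h_\rho$ carries information from a level only to lower levels. When $\rho>0$, it can be carried upwards as well at a bounded cost.

\begin{lemma}\label{lem:reflect}
For every diagram and every $\rho>0$,
\[
\int_0^\eta\hat h_\rho(s)\,ds\leq2\tp_\rho(\eta)+\sqrt{2\eta/\rho}.
\]
\end{lemma}
\begin{proof}
Fix $\lambda>0$. To each $(r,g)\in P$ with $g<1/\lambda$ attach $\delta=(\lambda^{-2}-g^2)/(2\rho)$. The set $[\hat h_\rho>\lambda]$ is covered by the intervals $(r-\delta,r+\delta)$. Let $O\subseteq\R$ be the union of their left halves $(r-\delta,r)$. Then $O\cap(0,\infty)\subseteq[h_\rho>\lambda]$.

If $(\alpha,\beta)$ is the component of $O$ containing $(r-\delta,r)$, then $(r-\delta,r+\delta)\subseteq(\alpha,2\beta-\alpha)$. Every component has $\beta>0$, so at most one has $\alpha<0$, and for that one $|\alpha|\leq1/(2\rho\lambda^2)$. Summing over the components and writing $|\cdot|$ for Lebesgue measure on $(0,\eta)$, we get
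\[
\big|[\hat h_\rho>\lambda]\big|\leq2\big|[h_\rho>\lambda]\big|+\min\Big\{\eta,\frac1{2\rho\lambda^2}\Big\}.
\]
Integrate over $\lambda\in(0,\infty)$. The last term contributes $\sqrt{2\eta/\rho}$.
\end{proof}

\subsection{Upper bounds for the length}

Part (i) below is the argument of~\cite{AMA} written with the exact modulus. Part (ii) adapts the argument of~\cite{ABS} to $\rho>0$.

\begin{proposition}\label{prop:upper}
Let $\tp_\rho$ be the moduli of $f$ with respect to $U$, $\mu$ and $\eta$. Let $(x_k)$ lie in $U\cap[0<f-\mu<\eta]$ and set $s_k=f(x_k)-\mu$.

(i) If $(x_k)$ is a strong descent sequence, then $\sum_{k\geq0}d_k\leq\tp_0(s_0)/\sigma$.

(ii) If $(x_k)$ is an ABS sequence and $\rho=2b^2/a$, then $\sum_{k\geq1}d_k\leq\frac12d_0+\frac{2b}a\tp_\rho(s_1)$.
\end{proposition}
\begin{proof}
Put $g_k=\dist(0,\partial f(x_k))$. In (i) we may assume that $\tp_0(s_0)<\infty$, so that all $g_k>0$. Then $\sigma d_k\leq\ell_0(g_k,s_k-s_{k+1})$, and we sum~\eqref{eq:piece}.

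For (ii), note that $\sqrt{2\rho a}=2b$. If $g\leq bd_{k-1}$ and $\Delta\geq ad_k^2>0$, then
\[
\ell_\rho(g,\Delta)\geq\ell_\rho(bd_{k-1},ad_k^2)\geq\frac ab\cdot\frac{d_k^2}{d_{k-1}+d_k}.
\]
Since $\alpha^2/\beta\geq\alpha-\beta/4$ for $\beta>0$, it follows that
\begin{equation}\label{eq:absstep}
\ell_\rho(g,\Delta)\geq\frac a{4b}(3d_k-d_{k-1}).
\end{equation}
This is also true when $d_k=0$. Take $g=g_k$ and $\Delta=s_k-s_{k+1}$, use~\eqref{eq:piece}, and sum over $1\leq k\leq N$. The sum of the terms $3d_k-d_{k-1}$ is at least $2\sum_{k=1}^Nd_k-d_0$.
\end{proof}

\subsection{The moduli and separable sums}

Calculus rules for separable sums are known for power and concave desingularizing functions~\cite{LP,WW2}. Without concavity, the validity of such rules characterizes our moduli. In this subsection $f$ is proper and lsc, and $\mu=f(\bar x)=0$.

\begin{proposition}\label{prop:square}
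Suppose that $f$ has the KL property at $\bar x$, and let $\rho>0$. Then $H(x,y)=f(x)+y^2$, defined on $\Rn\times\R$, has the KL property at $(\bar x,0)$ if and only if $\tp_\rho(\eta)<\infty$ for some neighborhood $U$ of $\bar x$ and some $\eta>0$.
\end{proposition}
\begin{proof}
We may take $\rho=2$. At a point with $H(x,y)=s$, the subgradients of $H$ have squared norms $\norm v^2+4(s-f(x))$, where $v\in\partial f(x)$.

Suppose that $\tp_2(\eta)<\infty$. Shrink $U$ and $\eta$ so that some $\varphi\in\mathcal K_\eta$ desingularizes $f$ on $U$. The function $\hat h_2(s)^{-2}=\inf_P(g^2+4|r-s|)$ is Lipschitz, or identically $\infty$. It is positive on $(0,\eta)$, because $g\geq1/\varphi'(r)$ on $P$ and $\varphi'$ is locally bounded. Hence $\psi'(s)=\hat h_2(s)+(4s)^{-1/2}$ is continuous, and it is integrable by Lemma~\ref{lem:reflect}. Its primitive desingularizes $H$: the first term handles points with $f(x)>0$, and the second those with $f(x)\leq0$.

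Conversely, let $\psi\in\mathcal K_{2\eta}$ desingularize $H$ on $U\times(-\sqrt\eta,\sqrt\eta)$. Taking $y=\sqrt{s-r}$ gives $\psi'(s)\geq(g^2+4(s-r))^{-1/2}$ for $(r,g)\in P$ and $r\leq s<\eta$. Apply Lemma~\ref{lem:reflect} to the reflected diagram $\{(\eta-r,g):(r,g)\in P\}$. It yields $\int_0^\eta\hat h_2\leq2\psi(\eta)+\sqrt\eta$, and $h_2\leq\hat h_2$.
\end{proof}

\begin{proposition}\label{prop:powers}
Let $0\in\partial f(\bar x)$ and $X=\{\bar x\}\cup(U\cap[0<f<\eta])$. Call $\psi\in\mathcal K_\eta$ \emph{dimension-free} if, for every $N$, the function $t\mapsto\sqrt N\psi(t/N)$ desingularizes $f(x_1)+\dots+f(x_N)$ on $X^N$ at the level $0$. Then, with $\inf\emptyset=\infty$,
\[
\tp_0(\eta)\leq\inf\{\psi(\eta^-):\psi\text{ is dimension-free}\}\leq2\tp_0(\eta).
\]
\end{proposition}
\begin{proof}
By Fact~\ref{fact:calc}(ii), $\psi$ is dimension-free exactly when
\[
\psi'\Big(\frac1N\sum_ir_i\Big)\geq\Big(\frac1N\sum_ig_i^2\Big)^{-1/2}
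\]
for all $N$ and all $(r_i,g_i)\in P\cup\{(0,0)\}$ with $\sum_ir_i>0$. Mixing one pair $(r,g)$ with $(0,0)$ gives $\psi'(\lambda r)\geq1/g$ for rational $\lambda\in(0,1]$. By continuity $\psi'\geq h_0$, which is the first inequality.

For the second, assume that $\tp_0(\eta)<\infty$. Let $V(s)$ be the infimum of $\sum\lambda_ig_i^2$ over convex combinations of pairs in $P\cup\{(0,0)\}$ with $\sum\lambda_ir_i=s$. This function is nondecreasing. If $P$ is finite, then $V$ is piecewise affine where it is finite, with vertices $(r_i,g_i^2)$, $r_1>\dots>r_{N+1}=0$. Hence
\[
\int_0^\eta V^{-1/2}=\sum_{i=1}^N\frac{2(r_i-r_{i+1})}{g_i+g_{i+1}}\leq2\sum_{i=1}^N\ell_0(g_i,r_i-r_{i+1})\leq2\tp_0(\eta).
\]
The approximation used in Lemma~\ref{lem:chain} extends this bound to every $P$. For $0<\varepsilon<1$, the function $\psi'(s)=\varepsilon+\varepsilon^{-1}\int_{1-\varepsilon}^1V(\lambda s)^{-1/2}d\lambda$ is a continuous majorant of $V^{-1/2}$. Its primitive is dimension-free, and $\psi(\eta^-)\leq\varepsilon\eta+2\tp_0(\eta)/(1-\varepsilon)$.
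\end{proof}

\section{Proximal algorithms without concavity}\label{sec:prox}
\subsection{The KL inequality improves itself at proximal points}

All the moduli $\tp_\rho$ of a KL function may be infinite; see Example~\ref{ex:omega}. A proximal algorithm, however, visits only points that carry subgradients in $\partial_\rho f$, by~\eqref{eq:proxsub}. On those points the $\rho$-modulus is always finite.

\begin{proposition}\label{prop:self}
Let $f$ be proper and lsc, and let $\varphi\in\mathcal K_{\eta_0}$ desingularize $f$ on $\Omega_{2\varepsilon}$ at the level $\mu$. Choose $\eta\in(0,\eta_0)$ with $\varphi(\eta)<\min\{\varepsilon,1\}$. For $\rho\geq0$ consider the diagram
\[
P=\big\{(f(x)-\mu,\norm v):x\in\Omega_\varepsilon\cap[0<f-\mu<\eta],\ v\in\partial_\rho f(x)\big\}.
\]
Then $\int_0^\eta h_\rho\leq\varphi(\eta)$. If $\rho>0$, then also $\int_0^\eta\hat h_\rho\leq2\varphi(\eta)+\sqrt{2\eta/\rho}$.
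\end{proposition}
\begin{proof}
Assume that $\mu=0$. Let $x$ and $v$ be as in the definition of $P$, and let $0\leq s<r=f(x)$. By Lemma~\ref{lem:sublevel}, $e=\dist(x,[f\leq s])\leq\varphi(r)-\varphi(s)<1$. Evaluating the inequality that defines $\partial_\rho f(x)$ at a nearest point of $[f\leq s]$ gives $r-s\leq\norm ve+\frac\rho2e^2$. By~\eqref{eq:root},
\begin{equation}\label{eq:key}
\ell_\rho(\norm v,r-s)\leq\varphi(r)-\varphi(s).
\end{equation}
Thus every sum in Lemma~\ref{lem:chain} is at most $\varphi(\eta)$. The second assertion follows from Lemma~\ref{lem:reflect}.
\end{proof}

For convex $f$ we have $\partial_0f=\partial f$. The case $\rho=0$ then recovers, locally, the result of \cite[Theorem 29]{BDLM} that convex KL functions have the concave KL property.

\subsection{The PALM algorithm revisited}

Let $(z_k)$ be a bounded PALM sequence and $d_k=\norm{z_{k+1}-z_k}$. Let $a$ be as in Fact~\ref{fact:palm} and put $\bar c=\max_i\gamma_i\lambda_i^+$. Let $M$ be a Lipschitz constant of $\nabla F$ on a product of two balls that contains every $\BB{z_k}1$. The subgradient used in \cite[Lemma 4]{BST} has the following additional property.

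\begin{lemma}\label{lem:palmsub}
For each $k\geq1$ there is $v_k\in\partial_{\bar c+M}\Psi(z_k)$ with $\norm{v_k}\leq(\bar c+\sqrt2M)d_{k-1}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:proxsub},
\begin{align*}
\xi&=c_{k-1}(x_{k-1}-x_k)-\nabla_xF(x_{k-1},y_{k-1})\in\partial_{\bar c}f_1(x_k),\\
\xi'&=c_{k-1}'(y_{k-1}-y_k)-\nabla_yF(x_k,y_{k-1})\in\partial_{\bar c}f_2(y_k).
\end{align*}
Adding the two defining inequalities to the one for $\nabla F(z_k)\in\partial_MF(z_k)$ shows that $v_k=(\xi,\xi')+\nabla F(z_k)$ lies in $\partial_{\bar c+M}\Psi(z_k)$. The terms containing $c_{k-1}$ and $c'_{k-1}$ form a vector of norm at most $\bar cd_{k-1}$. Each of the two blocks of the remainder has norm at most $Md_{k-1}$.
\end{proof}

\begin{theorem}\label{thm:palm}
Let $(z_k)$ be a bounded PALM sequence, and suppose that $\Psi$ has the KL property at its cluster points. Then $(z_k)$ has finite length and converges to a stationary point $z^*$. If $\varphi$ is any function, concave or not, that desingularizes $\Psi$ near $z^*$ at the level $\Psi(z^*)$, then for all large $p$
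\begin{equation}\label{eq:palm}
\sum_{k=p}^\infty\norm{z_{k+1}-z_k}\leq\norm{z_p-z_{p-1}}+\frac{2M+3\bar c}{a}\,\varphi\big(\Psi(z_p)-\Psi(z^*)\big).
\end{equation}
\end{theorem}
\begin{proof}
Let $\Omega$ be the set of cluster points, $\mu=\lim\Psi(z_k)$ and $s_k=\Psi(z_k)-\mu\geq0$. Let $\varphi$ desingularize $\Psi$ on a neighborhood of $\Omega$ at the level $\mu$. Such a function exists by Facts~\ref{fact:unif} and~\ref{fact:palm}. Put
\[
e_k=\dist\big(z_k,[\Psi\leq\Psi(z_{k+1})]\big)\leq d_k.
\]
Since $\dist(z_k,\Omega)\to0$ and $s_k\to0$, Lemma~\ref{lem:sublevel} gives $e_k\leq\varphi(s_k)-\varphi(s_{k+1})<1$ for large $k$. (If $s_k=s_{k+1}$, then $e_k=0$.) Now use Lemma~\ref{lem:palmsub} at a nearest point of this sublevel set:
\[
ad_k^2\leq s_k-s_{k+1}\leq\norm{v_k}e_k+\frac{\bar c+M}2e_k^2\leq e_k\Big((\bar c+\sqrt2M)d_{k-1}+\frac{\bar c+M}2d_k\Big).
\]
The last two coefficients add up to at most $b=2M+3\bar c$. With $\lambda=(\bar c+\sqrt2M)/b\in(0,1)$, we obtain $d_k^2\leq\frac bae_k\big(\lambda d_{k-1}+(1-\lambda)d_k\big)$. The arithmetic-geometric mean inequality then yields
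\[
d_k\leq\frac ba\big(\varphi(s_k)-\varphi(s_{k+1})\big)+\lambda(d_{k-1}-d_k).
\]
Summation proves finite length, hence $\Omega=\{z^*\}$, and it proves~\eqref{eq:palm}.
\end{proof}

\begin{remark}
Inequality~\eqref{eq:palm} is the bound of \cite[Theorem 1]{BST} and \cite[Section 4]{WW}, with the same expression for the constant. Among concave functions the best choice is the exact modulus, as shown in~\cite{WW}. Nonconcave choices can do better: \eqref{eq:palm} applies even when the exact modulus is infinite.
\end{remark}

\subsection{Methods that decrease an auxiliary energy}

For inertial methods the values of $f$ need not decrease, so the preceding sum does not telescope. The usual remedy is to assume the concave KL property for an energy such as $f(x)+c\norm{x-x'}^2$; see~\cite{iPiano,BCL}. Merely deleting the word ``concave'' would still leave an extra assumption, since the KL property can be lost by adding a square (Remark~\ref{rem:strict}). The two-sided estimate in Proposition~\ref{prop:self} avoids this assumption.

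\begin{theorem}\label{thm:energy}
Let $f$ be a KL function and $\rho,C>0$. Let $(E_k)$ be a nonincreasing real sequence that is bounded below. Suppose that there are a bounded sequence $(y_k)$ and vectors $v_k\in\partial_\rho f(y_k)$ such that
\begin{equation}\label{eq:energy}
\norm{v_k}^2+|f(y_k)-E_k|\leq C(E_k-E_{k+1})\qquad\text{for all }k.
\end{equation}
Then $\sum_k\sqrt{E_k-E_{k+1}}<\infty$, and every cluster point of $(y_k)$ is stationary.
\end{theorem}
\begin{proof}
Subtracting a constant, assume that $E_k\to0$, and put $\Delta_k=E_k-E_{k+1}$. Then $v_k\to0$ and $f(y_k)\to0$. Let $\Omega$ be the set of cluster points of $(y_k)$ and let $y^*\in\Omega$. Lower semicontinuity gives $f(y^*)\leq0$. The inequality defining $\partial_\rho f(y_k)$, evaluated at $y^*$ along a subsequence, gives $f(y^*)\geq0$. Hence $f(y^*)=0$ and $0\in\partial f(y^*)$.

By Fact~\ref{fact:unif}, Proposition~\ref{prop:self} applies with $\mu=0$. Let $\varphi$, $\varepsilon$, $\eta$ and $P$ be as there. Discarding finitely many terms, assume that $y_k\in\Omega_\varepsilon$, $f(y_k)<\eta$ and $E_k<\eta$ for all $k$. Set $K=C+2\rho(C+1)$ and let $E_{k+1}<s<E_k$. If $f(y_k)>0$, then $(f(y_k),\norm{v_k})\in P$ and
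\[
\norm{v_k}^2+2\rho|f(y_k)-s|\leq K\Delta_k.
\]
If $f(y_k)\leq0$, then $s\leq E_k\leq C\Delta_k$, so $2\rho s\leq K\Delta_k$. In both cases
\[
\hat h_\rho(s)+(2\rho s)^{-1/2}\geq(K\Delta_k)^{-1/2}.
\]
Integrating over the disjoint intervals $(E_{k+1},E_k)$ gives
\[
\sum_k\sqrt{\Delta_k}\leq2\sqrt K\big(\varphi(\eta)+\sqrt{2\eta/\rho}\big)<\infty.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:apps}
Let $f$ be a KL function. Each of the following, if bounded, has finite length and converges to a stationary point of $f$.

(i) An ABS sequence, provided that $f+\frac\rho2\norm\cdot^2$ is convex for some $\rho$, or that $f$ has a locally Lipschitz gradient.

(ii) An inertial forward-backward sequence
\[
x_{k+1}\in\prox_c^{f_1}\Big(x_k-\frac1c\nabla F(x_k)+\beta(x_k-x_{k-1})\Big),
\]
where $f=f_1+F$, $f_1$ is proper and lsc, $\nabla F$ is $L$-Lipschitz, $c>0$, $\beta\geq0$ and $c(1-2\beta)>L$.

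(iii) A solution on $\R_+$ of $\ddot x+\gamma\dot x+\nabla f(x)=0$, where $\gamma>0$ and $\nabla f$ is locally Lipschitz.
\end{corollary}
\begin{proof}
An lsc proper function is bounded below on bounded sets, so the energies below are bounded below.

(i) Take $E_k=f(x_k)$ and $y_k=x_{k+1}$. Along the sequence, $\partial f=\partial_\rho f$ for a fixed $\rho$.

(ii) Comparing $x_{k+1}$ with $x_k$ in the proximal problem and using the descent lemma gives
\[
f(x_{k+1})\leq f(x_k)-\frac{c-L}2d_k^2+\frac{c\beta}2(d_k^2+d_{k-1}^2).
\]
Hence $E_k=f(x_k)+\frac{c-L}4d_{k-1}^2$ satisfies $E_k-E_{k+1}\geq\frac14(c-L-2c\beta)(d_k^2+d_{k-1}^2)$. Take $y_k=x_{k+1}$ and
\[
v_k=c(x_k-x_{k+1})+c\beta(x_k-x_{k-1})+\nabla F(x_{k+1})-\nabla F(x_k).
\]
Then $v_k\in\partial_{c+L}f(y_k)$ by~\eqref{eq:proxsub}, and~\eqref{eq:energy} holds.

(iii) Let $E(t)=f(x(t))+\frac12\norm{\dot x(t)}^2$, $E_k=E(k)$ and $\delta_k^2=\int_k^{k+1}\norm{\dot x}^2$. Since $\dot E=-\gamma\norm{\dot x}^2$, we have $E_k-E_{k+1}=\gamma\delta_k^2$. The length of $x$ on $[k,k+1]$ is at most $\delta_k$. Choose $t_k\in[k,k+1]$ with $\norm{\dot x(t_k)}\leq\delta_k$ and set $y_k=x(t_k)$. Then $|f(y_k)-E_k|\leq(\gamma+\frac12)\delta_k^2$. The weight $w(t)=6(t-k)(k+1-t)$ has integral $1$ on $[k,k+1]$, and integration by parts gives
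\[
\int_k^{k+1}w\,\nabla f(x)\,dt=\int_k^{k+1}(\dot w-\gamma w)\dot x\,dt.
\]
Therefore $\norm{\nabla f(y_k)}\leq(6+\frac32\gamma+L)\delta_k$, where $L$ is a Lipschitz constant of $\nabla f$ on a large ball. Thus~\eqref{eq:energy} holds and $\sum_k\delta_k<\infty$.
\end{proof}

Part (iii) was proved for analytic functions by Haraux and Jendoubi~\cite{HJ}, and under additional conditions on the desingularizing function by B\'egout, Bolte and Jendoubi~\cite{BBJ}.

\section{Necessary and sufficient conditions for convergence}\label{sec:nec}

\begin{defn}
Let $0<\eta<\infty$. A \emph{profile} is a continuous function $\theta:(0,\eta]\to\R_+$. The class $\FF(\theta)$ consists of all proper lsc functions $f$, on Euclidean spaces of any dimension, such that
\[
\dist\big(0,\partial f(x)\big)\geq\theta\big(f(x)\big)\qquad\text{on }[0<f<\eta].
\]
A class of sequences \emph{converges under $\theta$} if, for every $f\in\FF(\theta)$, every bounded sequence of that class for $f$ with $0<f(x_k)\to0$ converges.
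\end{defn}

\subsection{Interpolation by planar functions}

We first show that a slope bound places no restriction on the step lengths or on the directions of the gradients along a sequence. The tool is the classical slow logarithmic twist. Points of $\R^2$ are written $(p,q)$, and $q$ is called the height.

\begin{lemma}\label{lem:twist}
Let $\kappa>1$, let $\tau_k$ decrease strictly to $0$, and let $d_k\geq2e_k$, where $e_k=\tau_k-\tau_{k+1}$.

(i) There are points $x_k\in\R^2$ of height $\tau_k$ with $\norm{x_{k+1}-x_k}=d_k$, which form a bounded divergent sequence whenever $(d_k)$ is bounded and not summable.

(ii) Let $D_k$ be the closed disc with center $x_k$ and radius $R_k=\frac13\min_{i\leq k}e_i$, and let $\nu_k$ be arbitrary unit vectors. There is a continuous $G:\R^2\to\R$, equal to the height outside the discs and $C^\infty$ on $[G>0]=[q>0]$, such that
\[
G(x_k)=\tau_k,\qquad\nabla G(x_k)=\nu_k,\qquad1/\kappa\leq\norm{\nabla G}\leq2\ \text{ on }[q>0].
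\]
On $D_k$ it satisfies $|G-\tau_k|\leq R_k$ and $\norm{D^jG}\leq C_jR_k^{1-j}$ for $j\geq1$, where $C_j$ depends only on $j$ and $\kappa$.
\end{lemma}
\begin{proof}
(i) Put $p_0=0$ and $p_{k+1}=p_k\pm(d_k^2-e_k^2)^{1/2}$. Move right until $p_k>1$, then left until $p_k<0$, and repeat. Each move has size between $d_k/2$ and $d_k$, which proves the claim.

(ii) The discs are disjoint and form a locally finite family in $[q>0]$. Because $\int_0^1dt/t=\infty$, there is a smooth $\zeta:[0,1]\to[0,1]$ that equals $1$ near $0$, vanishes near $1$, and satisfies $\pi t|\zeta'(t)|\leq1-1/\kappa$. Let $n(\beta)=(\sin\beta,\cos\beta)$ and write $\nu_k=n(\beta_k)$ with $|\beta_k|\leq\pi$. On $D_k$ set
\[
G(x)=\tau_k+\big\langle n(\beta_k\zeta(t)),\,x-x_k\big\rangle,\qquad t=\norm{x-x_k}/R_k.
\]
This function is affine near $x_k$ and equals the height near the boundary of $D_k$. Its gradient differs from the unit vector $n(\beta_k\zeta(t))$ by at most $\pi t|\zeta'(t)|$. The bounds on the derivatives follow by scaling. Continuity on $[q=0]$ follows from $|G-\tau_k|\leq R_k\leq\tau_k/3$ on $D_k$.
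\end{proof}

\begin{lemma}\label{lem:interp}
Let $\theta$ be a positive profile and $\kappa>1$. Let $\eta>s_0>s_1>\dots\to0$, $d_k>0$ and $g_k\geq\kappa\theta(s_k)$. There are points $x_k\in\R^2$ with $\norm{x_{k+1}-x_k}=d_k$ that have the following property. For any unit vectors $\nu_k$, some continuous $f:\R^2\to\R_+$ in $\FF(\theta)$ is $C^1$ on $[f>0]$ and satisfies
\[
f(x_k)=s_k,\qquad\nabla f(x_k)=g_k\nu_k.
\]
If $(d_k)$ is bounded and not summable, then $(x_k)$ is bounded and divergent.
\end{lemma}
\begin{proof}
Choose a continuous $w:(0,\infty)\to(0,\infty)$, constant on $[\eta,\infty)$, such that
\[
w\leq\frac1{\kappa\theta}\ \text{ on }(0,\eta],\qquad w(s_k)=\frac1{g_k},\qquad\int_{s_{k+1}}^{s_k}w\leq\min\{d_k/2,2^{-k}\}.
\]
It suffices to make $w$ small outside short neighborhoods of the points $s_k$. Let $\chi$ be the inverse of $s\mapsto\int_0^sw$, extended by $0$ to the negative axis. Apply Lemma~\ref{lem:twist} with $\tau_k=\chi^{-1}(s_k)$ and put $f=\chi\circ G$. On $[f>0]$ we have $\nabla f=\nabla G/w(f)$, which gives all the assertions.
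\end{proof}

\begin{theorem}\label{thm:exact}
Let $\theta$ be a positive profile and $\sigma>0$. The supremum of the lengths of strong descent sequences with constant $\sigma$ in $[0<f<\eta]$, over all $f\in\FF(\theta)$, equals
\[
\frac1\sigma\int_0^\eta\sup_{s\leq r<\eta}\frac1{\theta(r)}\,ds.
\]
The supremum is unchanged if only gradient steps in the plane are allowed.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}(i). Given $\eta>s_0>s_1>\dots\to0$ and $\kappa>1$, apply Lemma~\ref{lem:interp} with
\[
g_k=\kappa\theta(s_k),\qquad d_k=\frac{s_k-s_{k+1}}{\sigma g_k},\qquad\nu_k=\frac{x_k-x_{k+1}}{d_k}.
\]
The result is a strong descent sequence of gradient steps of length $(\sigma\kappa)^{-1}\sum_k(s_k-s_{k+1})/\theta(s_k)$. Any finite decreasing family of levels can be continued by arbitrarily small levels. So Lemma~\ref{lem:chain}, applied to the graph of $\theta$ with $\rho=0$, gives the lower bound as $\kappa\to1$.
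\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $\theta$ be a profile, let $Z=\{0\}\cup[\theta=0]$, and fix $\sigma,a,b>0$.

(i) Strong descent sequences with constant $\sigma$ converge under $\theta$ if and only if
\begin{equation}\tag{L}\label{L}
\int_0^t\sup_{s\leq r<t}\frac1{\theta(r)}\,ds<\infty\quad\text{for some }t\in(0,\eta].
\end{equation}

(ii) ABS sequences with constants $a,b$ converge under $\theta$ if and only if
\begin{equation}\tag{D}\label{D}
\int_0^t\sup_{s\leq r<t}\frac1{\sqrt{\theta(r)^2+r-s}}\,ds<\infty\quad\text{for some }t\in(0,\eta].
\end{equation}

(iii) PALM sequences converge under $\theta$ if and only if
\begin{equation}\tag{P}\label{P}
\int_0^t\Big(\frac1{\theta(s)}+\frac1{\sqrt{\dist(s,Z)}}\Big)ds<\infty\quad\text{for some }t\in(0,\eta].
\end{equation}
In each case the condition implies finite length. For positive $\theta$, condition~\eqref{P} reduces to $\int_0^\eta ds/\theta(s)<\infty$.
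\end{theorem}

\begin{proof}
\textbf{Sufficiency.} In (i) and (ii), apply Proposition~\ref{prop:upper} and Remark~\ref{rem:rho}(ii) to a tail of the sequence that lies in $[0<f<t]$.

In (iii), let $(z_k)$ be a bounded PALM sequence for $\Psi\in\FF(\theta)$ with $0<s_k=\Psi(z_k)\to0$. Fact~\ref{fact:palm} and Lemma~\ref{lem:palmsub} provide constants $a',b',\rho>0$ and vectors $v_k\in\partial_\rho\Psi(z_k)$ with $s_k-s_{k+1}\geq a'd_k^2$ and $\norm{v_k}\leq b'd_{k-1}$. Increasing $\rho$ or $b'$, we may assume that $\rho=2b'^2/a'$. Let $u$ be the largest point of $(Z\cap[s_{k+1},s_k])\cup\{s_{k+1}\}$. Then $\theta>0$ on $(u,s_k]$. For large $k$, the proof of~\eqref{eq:key}, with a primitive of $1/\theta$ on $[u,s_k]$ as $\varphi$, gives
\[
\ell_\rho(\norm{v_k},s_k-u)\leq\int_u^{s_k}\frac{ds}{\theta(s)}.
\]
If $s_{k+1}<s<u$, then $u\in Z$, so $s_k-s\geq\dist(s,Z)$. The integral formula for $\ell_\rho$ now yields
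\[
\ell_\rho(\norm{v_k},s_k-s_{k+1})\leq\int_{s_{k+1}}^{s_k}\Big(\frac1{\theta(s)}+\frac1{\sqrt{2\rho\dist(s,Z)}}\Big)ds.
\]
The right side is summable over large $k$ by~\eqref{P}. Hence $\sum d_k<\infty$ by~\eqref{eq:absstep}.

\medskip
\textbf{Reduction to positive profiles.} Suppose that the integral in~\eqref{L}, the integral in~\eqref{D}, or $\int_0^t1/\theta$ is infinite for every $t$. We claim that the same is true for some positive profile $\tilde\theta\geq\theta$. Start from $t_0=\eta$. By monotone convergence there are $t_{j+1}\in(0,t_j/2)$ and $\varepsilon_j>0$ such that the relevant integrand, formed with $t=t_j$ and $\theta+\varepsilon_j$, has integral at least $1$ over $(t_{j+1},t_j)$. This integral involves the profile only on $(t_{j+1},t_j)$. It remains to add to $\theta$ a positive continuous function that is at most $\varepsilon_j$ on $[t_{j+1},t_j]$. Since $\FF(\tilde\theta)\subseteq\FF(\theta)$, we may assume in these three situations that $\theta>0$.

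\medskip
\textbf{Necessity of~\eqref{L}.} Suppose that $\theta>0$ and~\eqref{L} fails. Then $\liminf_{s\to0}\theta(s)=0$. Fix $\lambda\in(0,1)$ and $s_0=\eta/2$, and let $s_k$ be the largest $r\leq s_0$ with $\theta(r)=\lambda^k\theta(s_0)$. These levels decrease strictly to $0$, and $\theta\geq\lambda\theta(s_k)$ on $[s_{k+1},s_0]$. The failure of~\eqref{L} at $t=s_0$ gives
\[
\sum_k\frac{s_k-s_{k+1}}{\theta(s_k)}=\infty.
\]
Apply Lemma~\ref{lem:interp} with $g_k=2\theta(s_k)$, $d_k=\min\{1,(s_k-s_{k+1})/(\sigma g_k)\}$ and $\nu_k=(x_k-x_{k+1})/d_k$. We obtain a bounded divergent strong descent sequence, which consists of gradient steps.

\medskip
\textbf{Necessity of~\eqref{D}.} Suppose that $\theta>0$ and~\eqref{D} fails. Put $c=4a/b^2$ and $s_0=\eta/2$. By Remark~\ref{rem:rho}(ii), the function
\[
h(s)=\sup_{s\leq r<s_0}\big(c\,\theta(r)^2+r-s\big)^{-1/2}
\]
has infinite integral over $(0,s_0)$. Let $s_{k+1}$ be the largest $r>0$ with $r+c\,\theta(r)^2\leq s_k$. If there is no such $r$, put $s_{k+1}=0$ and stop. For $s_{k+1}<s<s_k$ and $r\geq s$ we have $c\,\theta(r)^2+r-s\geq s_k-s$. Hence
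\[
\int_{s_{k+1}}^{s_k}h\leq2\sqrt{s_k-s_{k+1}}.
\]
The process therefore never stops. Moreover $s_k\to0$, because $s_k-s_{k+1}\geq c\,\theta(s_{k+1})^2$ and $\theta$ is positive and continuous. It follows that $\sum_k\sqrt{s_k-s_{k+1}}=\infty$.

Set $d_k=\sqrt{(s_k-s_{k+1})/a}$, $g_0=2\theta(s_0)$ and $g_{k+1}=bd_k\geq2\theta(s_{k+1})$. Lemma~\ref{lem:interp} gives a bounded divergent ABS sequence. With the choice $\nu_{k+1}=(x_k-x_{k+1})/d_k$, it even satisfies
\begin{equation}\label{eq:implicit}
x_{k+1}=x_k-\frac1b\nabla f(x_{k+1}).
\end{equation}

\medskip
\textbf{Necessity of~\eqref{P}.} As in the classical examples of nonconvergent gradient curves (see~\cite{AMA}), we use a spiral. Let $\Gamma(\tau)=(1+e^{-\tau})(\cos\tau,\sin\tau)$ for $\tau\geq0$, and note that $\norm{\Gamma'}\leq3$. Below we choose a closed unbounded set $T\subseteq\R_+$ and a continuous strictly decreasing $\chi:T\to(0,\eta)$ with $\chi(\tau)\leq\eta e^{3-3\tau}$. Define $f(\Gamma(\tau))=\chi(\tau)$ for $\tau\in T$, $f=0$ on the unit circle, and $f=\infty$ elsewhere. This function is continuous on its compact domain, hence lsc.

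Consider $x_{k+1}\in\prox_1^f(x_k)$. This is PALM for $\Psi(x,y)=f(x)$, with $f_2=0$, $F=0$, $L_i=\frac12$ and $\gamma_i=2$. Start at $x_0=\Gamma(\tau_0)$, with $\tau_0\in T$ so large that $\sqrt{2\chi(\tau)}\leq\frac12e^{-\tau}$ for all $\tau\geq\tau_0$ in $T$. If $x_k=\Gamma(\tau_k)$ with $\tau_k\geq\tau_0$, then $\norm{x_{k+1}-x_k}\leq\sqrt{2f(x_k)}$, so $\norm{x_{k+1}}-1\geq\frac12e^{-\tau_k}$. By induction,
\[
x_k=\Gamma(\tau_k),\qquad\tau_k\leq\tau_{k+1}\leq\tau_k+\ln2.
\]
If $\tau_k\to\infty$, then $0<f(x_k)\to0$, and the polar angle of $x_k$ visits every arc of length $1$ infinitely often. So it suffices to choose $T$ and $\chi$ such that $f\in\FF(\theta)$ and $\tau_k\to\infty$. When~\eqref{P} fails, one of two cases occurs.

\textbf{Case 1:} $\int_0^t1/\theta=\infty$ for all $t$. We may assume that $\theta>0$. Choose $t_0=\eta/2$ and $0<t_{j+1}\leq e^{-3}t_j$ with $\int_{t_{j+1}}^{t_j}1/\theta>3$. Take a continuous $w$ with $0<w\leq1/(3\theta)$ and $\int_{t_{j+1}}^{t_j}w=1$ for all $j$. Let $T=\R_+$, and let $\chi$ be the inverse of $s\mapsto\int_s^{t_0}w$. Then $\chi(j)=t_j$, which gives the required decay, and $\chi'\leq-3\theta(\chi)$. A Fr\'echet subgradient $v$ at $\Gamma(\tau)$ satisfies $\ip v{\Gamma'(\tau)}\leq\chi'(\tau)$, so $\norm v\geq\theta(\chi(\tau))$. This bound passes to limiting subgradients, and $f\in\FF(\theta)$. If $(\tau_k)$ had a finite limit, the subgradients $x_k-x_{k+1}\in\partial f(x_{k+1})$ would tend to $0$ and violate the bound.

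\textbf{Case 2:} $\int_0^t\dist(s,Z)^{-1/2}ds=\infty$ for all $t$. If a finite set $Z'\subseteq Z\cap(0,t)$ cuts $(0,t)$ into intervals of lengths $l_i$, then
\[
\int_0^t\dist\big(s,Z'\cup\{0,t\}\big)^{-1/2}ds=\sum_i2\sqrt{2l_i}.
\]
By monotone convergence these sums are unbounded, and the two outer intervals contribute a bounded amount. We can therefore find $u_0>u_1>\cdots$ in $Z$, divided into consecutive finite blocks $j=0,1,\dots$, such that block $j$ lies in $(0,\eta e^{-3j})$ and $\sum\sqrt{u_i-u_{i+1}}\geq3$ over each block. Choose $T=\{0=\xi_0<\xi_1<\cdots\}$ so that $\xi_{i+1}-\xi_i\leq\frac13\sqrt{u_i-u_{i+1}}$ and these increments add up to $1$ over each block. Put $\chi(\xi_i)=u_i$. The required decay holds, and $f\in\FF(\theta)$ because $\theta(u_i)=0$. Finally,
\[
u_{i+1}+\tfrac12\norm{\Gamma(\xi_{i+1})-\Gamma(\xi_i)}^2\leq u_{i+1}+\tfrac12(u_i-u_{i+1})<u_i.
\]
Thus $x_{k+1}\neq x_k$ for all $k$, and $\tau_k\to\infty$.
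\end{proof}

\begin{remark}
(i) Equation~\eqref{eq:implicit} is the stationarity condition of a proximal step. Under the KL property alone, global solutions of the proximal subproblems converge, while stationary points with sufficient decrease may not.

(ii) Condition~\eqref{P} requires the square roots of the lengths of the gaps of $Z$ near $0$ to be summable. Gap sums of this type occur in the description of sets of critical values by Bates and Norton~\cite{BN}.
\end{remark}

\subsection{Smooth examples}

The failure of convergence is not caused by nonsmoothness. In both examples below, $f=\chi\circ G$, where $G$ comes from Lemma~\ref{lem:twist} with $\kappa=2$ and $\nu_k=(x_k-x_{k+1})/d_k$. The function $\chi$ is continuous, vanishes on $(-\infty,0]$, tends to $\infty$, and has a positive continuous derivative on $(0,\infty)$. Then $\nabla f\neq0$ on $[f>0]$, and $2\chi^{-1}\in\mathcal K_\infty$ desingularizes $f$ on $\R^2$ at the level $0$. Hence $f$ is a KL function.

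\begin{example}\label{ex:wolfe}
There are a $C^\infty$ KL function $f:\R^2\to\R_+$ and a bounded sequence $x_{k+1}=x_k-\alpha_k\nabla f(x_k)$, $\alpha_k>0$, such that
\[
\norm{x_{k+1}-x_k}=1,\qquad\frac{f(x_k)-f(x_{k+1})}{\norm{\nabla f(x_k)}}\to\infty,\qquad\frac{\norm{\nabla f(x_{k+1})}}{\norm{\nabla f(x_k)}}\to0.
\]
In particular, whatever the line-search parameters, a tail of this divergent sequence satisfies the strong Wolfe conditions.
\end{example}
\begin{proof}
Take $\tau_k=2^{-k}$, $d_k=1$ and
\[
\chi'(\tau)=e^{-1/\tau}\big(\sin^2(\pi\log_2\tau)+e^{-1/\tau}\big)\qquad(\tau>0).
\]
Here $R_k=\tau_k/6$. On $[q>0]$ we therefore have $q/2\leq G\leq2q$ and $\norm{D^jG}=O(q^{1-j})$. Every derivative of $\chi$ is $O(\tau^m)$ at $0$ for every $m$. Hence all derivatives of $f$ tend to $0$ uniformly as $q\to0^+$, and $f$ is $C^\infty$. We have $\norm{\nabla f(x_k)}=\chi'(\tau_k)=e^{-2\cdot2^k}$. On $[2^{-1/2}\tau_k,2^{-1/4}\tau_k]$ the squared sine is at least $\frac12$, so
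\[
f(x_k)-f(x_{k+1})\geq\tfrac12\big(2^{-1/4}-2^{-1/2}\big)2^{-k}e^{-\sqrt2\cdot2^k}.
\]
Both limits follow.
\end{proof}

By Corollary~\ref{cor:apps}(i), ABS sequences need no concavity when the gradient is Lipschitz. No weaker modulus of continuity suffices, even for gradient descent with a constant step.

\begin{example}\label{ex:omega}
Let $\omega:\R_+\to\R_+$ be continuous, concave and increasing, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\to0^+$. There is a $C^1$ KL function $f:\R^2\to\R_+$ with
\[
\norm{\nabla f(x)-\nabla f(y)}\leq C\omega(\norm{x-y})\qquad\text{for all }x,y,
\]
for which some orbit of $x_{k+1}=x_k-\nabla f(x_k)$ is a bounded divergent ABS sequence with $a=b=1$.
\end{example}
\begin{proof}
Choose increasing positive integers $n_j$, $j\geq1$, such that $\varepsilon_j=2^{-j}/n_j$ satisfies $4^j\varepsilon_j\leq\omega(\varepsilon_j)$. Divide $I_j=[2^{-j},2^{1-j}]$ into $n_j$ cells of length $\varepsilon_j$, and list all the endpoints as $1=\tau_0>\tau_1>\cdots$. If $[\tau_{k+1},\tau_k]\subseteq I_j$, put $d_k=1/n_j=2^j\varepsilon_j$ and
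\[
\chi'(\tau_{k+1}+t\varepsilon_j)=d_{k+1}+(d_k-d_{k+1})t+6\cdot2^jd_k\,t(1-t)\qquad(0\leq t\leq1).
\]
Set $\chi'=d_0$ on $[1,\infty)$. The sequence $(d_k)$ is nonincreasing, and each $I_j$ contributes $1$ to its sum. So $(x_k)$ is bounded and divergent. Moreover,
\[
\nabla f(x_k)=x_k-x_{k+1},\qquad f(x_k)-f(x_{k+1})\geq2^jd_k\varepsilon_j=d_k^2,\qquad\norm{\nabla f(x_{k+1})}=d_{k+1}\leq d_k.
\]

It remains to check the regularity; below, $C$ denotes absolute constants. On $I_j$ the function $\chi'$ is at most $C4^j\varepsilon_j$ and is $C4^j$-Lipschitz. If $[\tau_{k+1},\tau_k]\subseteq I_j$, then $R_k=\varepsilon_j/3$, so on $D_k$ we have $\chi'(G)\leq C4^j\varepsilon_j$ and $\norm{D^2G}\leq C/\varepsilon_j$. Let $S_j=[q\in I_j]$, with $S_1$ enlarged to $[q\geq\frac12]$. The strip $S_j$ meets only discs of radius $\varepsilon_j/3$ or $\varepsilon_{j+1}/3$. It follows that on $S_j$ the gradient $\nabla f=\chi'(G)\nabla G$ is $C4^j$-Lipschitz and has norm at most $C\omega(\varepsilon_j)$. In particular $\nabla f\to0$ as $q\to0^+$, so $f$ is $C^1$.

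Let $x\in S_j$, let $y$ be no higher than $x$, and put $t=\norm{x-y}$. If $t\geq\varepsilon_j/2$, then
\[
\norm{\nabla f(x)}+\norm{\nabla f(y)}\leq C\omega(\varepsilon_j)\leq2C\omega(t).
\]
Otherwise the segment from $x$ to $y$ lies in $S_j\cup S_{j+1}$, and concavity of $\omega$ gives
\[
\norm{\nabla f(x)-\nabla f(y)}\leq C4^jt\leq Ct\,\omega(\varepsilon_j)/\varepsilon_j\leq C\omega(t).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:strict}
(i) For positive profiles, clearly \eqref{L}$\Rightarrow$\eqref{D}$\Rightarrow$\eqref{P}. Both implications are strict. In the two examples, $f\in\FF(\theta)$ for $\theta=\frac12\chi'\circ\chi^{-1}$, which satisfies~\eqref{P}. By Theorem~\ref{thm:main}, \eqref{D} fails in Example~\ref{ex:omega} and~\eqref{L} fails in Example~\ref{ex:wolfe}. In the latter, $(\theta^2)'=\frac12\chi''\circ\chi^{-1}$ is bounded on $(0,\eta]$. Hence the graph of $\theta$ has $h_\rho=1/\theta$ for large $\rho$, and~\eqref{D} holds.

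(ii) For the KL function $f$ of Example~\ref{ex:omega}, the function $f(x)+y^2$ is not a KL function. Otherwise, by Proposition~\ref{prop:square}, the cluster points of $(x_k)$ would be covered by finitely many open sets with finite $2$-modulus. Their union would have finite $2$-modulus, contrary to Proposition~\ref{prop:upper}(ii).
\end{remark}

\section{Conclusion}\label{sec:concl}

We have answered question~\eqref{question} for three standard classes of methods. Concavity is exactly what line searches need, and the exact modulus gives their worst-case length. The ABS scheme needs the weaker condition~\eqref{D}. PALM and the inertial methods of Corollary~\ref{cor:apps} need only the inequality in Kurdyka's original form. Some questions remain.
\begin{itemize}
\item Find the corresponding conditions for schemes of higher order, in which the decrease is $ad_k^p$ and the subgradient bound is $bd_k^{p-1}$.
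\item Determine the condition for line searches whose step sizes grow at a prescribed rate.
\item Decide whether stochastic proximal methods converge almost surely without concavity. The usual proofs apply Jensen's inequality to $\varphi$, a use of concavity that our arguments do not address.
\end{itemize}

\end{document}
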